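\documentclass[10pt,leqno]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\title{A short error analysis for optimal control of the heat equation\\
with measure-valued controls in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Gong and Liang for a
Petrov--Galerkin approximation of a heat equation controlled by measures in
time. The optimal value converges with order $O(h+\tau^{1/2})$, the optimal
state with order $O(h^{1/2}+\tau^{1/4})$, and the controls converge weakly-$*$.
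The assumptions are theirs: a convex polyhedral domain, quasi-uniform spatial
meshes, a polyhedral control region, a control interval compactly contained in
the time interval $I$, a source in $L^2(I;H^1(\Omega))$, a square integrable
target, and an initial value and a terminal target in $H^1_0(\Omega)$. The proof
consists of one energy estimate, a cut-off in space and one expansion of the
cost functional. It also gives the rate for the terminal state when the cost has
no terminal term.
\end{abstract}

\noindent\textbf{Keywords:} optimal control, heat equation, vector measures,
Crank--Nicolson scheme, error estimate

\section{Introduction}
Fix a bounded convex polyhedral domain $\Omega\subset\R^d$, $d\in\{2,3\}$, a
polyhedral open set $\omega\subseteq\Omega$, and intervals $I=(0,T)$ and
$I_c=(a,b)$ with $0<a<b<T$. Given $\alpha>0$ and $\beta\ge0$, we study the
approximation of
\begin{equation}\label{P}
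\min_{q\in\M(\bar I_c;L^2(\omega))}\
\frac12\|u-u_d\|^2_{L^2(I;L^2(\Omega))}
+\frac\beta2\|u(T)-u_T\|^2_{L^2(\Omega)}
+\alpha\|q\|_{\M(\bar I_c;L^2(\omega))},
\end{equation}
where the measure $q$ is extended by zero and $u$ solves
\begin{equation}\label{state}
\partial_tu-\Delta u=f+q\ \text{ in }\Omega\times I,\qquad
u=0\ \text{ on }\partial\Omega\times I,\qquad u(0)=u_0 .
\end{equation}

Measure norms are used in such problems because they produce controls with small
support. Casas, Clason and Kunisch proved error estimates for elliptic problems
\cite{CCK12} and for parabolic problems with controls in $L^2(I;\M(\Omega))$
\cite{CCK13}. Kunisch, Pieper and Vexler \cite{KPV} treated
$\M(\Omega;L^2(I))$. Herberg, Hinze and Schumacher \cite{HHS} handled space-time
measures by combining variational discretization \cite{Hinze} with a
Petrov--Galerkin scheme of the kind studied in \cite{DHV,LM}.

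Problem \eqref{P} selects both the instants and the profiles of impulses. It was
analyzed by Gong and Liang \cite{GL}. Their main result
\cite[Theorems 5.7--5.9]{GL} assumes quasi-uniform spatial meshes,
$f\in L^2(I;H^1(\Omega))$, $u_d\in L^2(I;L^2(\Omega))$ and
$u_0,u_T\in H_0^1(\Omega)$. It gives the order $h+\tau^{1/2}$ for the optimal
value, the order $h^{1/2}+\tau^{1/4}$ for the state, and weak-$*$ convergence of
the controls together with convergence of their norms. (Statement numbers and
comparisons refer to the arXiv version of \cite{GL}.) We know of no proof other
than theirs. It uses time-semidiscrete state and adjoint equations, four
stability lemmas, separate temporal and spatial error estimates, regularity of
the control in $\M(\bar I_c;H^1(\omega))$, interpolation of measures and the
discrete optimality system. The three conclusions are then reached by three
different arguments.

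Theorem \ref{main} below gives all these conclusions, under the same assumptions
and without those tools. There are three steps. First, one energy estimate
bounds the error for the backward heat equation. Second, transposition and a
cut-off turn this bound into everything we need about the state equation. The
saving comes from the fact that the terminal error enters quadratically, so that
half the order is enough for it. Third, all conclusions are read off from a
single identity for the discrete cost, \eqref{key}. In addition we obtain the
order $h^{1/2}+\tau^{1/4}$ for the norms of the controls, and for the terminal
state when $\beta=0$; for these \cite{GL} states convergence without a rate. The
cut-off also accounts for the jump of the control across $\partial\omega$, see
Remark \ref{jump}.

Several ingredients are borrowed. The energy estimate is
\cite[Theorem 5.6]{GL}, which we reprove with their splitting of the error and
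the usual Crank--Nicolson test function. Passing from the error in the cost to
the error in the state by quadratic growth goes back at least to
\cite{CCK12,CCK13}. The functional $G$ of Section \ref{sec:ocp} is a Bregman
distance, used in the manner of Burger and Osher \cite{BO}, and \eqref{angle} is
a quantitative form of the sparsity argument in \cite[Theorem 2.12]{KPV} and
\cite[Theorem 3.3]{GL}. Self-adjointness of the error operator is a standard
device for nonsmooth data \cite{Thomee}, and the boundary-layer cut-off is
classical in interpolation theory.

Sections \ref{sec:pre} and \ref{sec:ocp} derive the facts we need about the
continuous problem. Section \ref{sec:fem} describes the discretization, and
Section \ref{sec:err} contains the error analysis. No result of \cite{GL} is
assumed.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation and classical facts}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of
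$L^2(\Omega)$, add a subscript $J$ for those of $L^2(J;L^2(\Omega))$, and write
$\|\cdot\|_\infty$ for the norm of $C(\bar I;L^2(\Omega))$. An element of
$X:=L^2(I;L^2(\Omega))\times L^2(\Omega)$ is regarded as a function $w$ with a
separately prescribed value $w(T)$. In particular we set $u_d(T):=u_T$. On $X$
we use the semi-inner product
\[
(v,w)_\beta:=(v,w)_I+\beta\,(v(T),w(T)),\qquad |w|_\beta^2:=(w,w)_\beta .
\]

The space $\M:=\M(\bar I_c;L^2(\omega))$, with norm $\|q\|_\M=|q|(\bar I_c)$, is
the dual of the separable space $C(\bar I_c;L^2(\omega))$. Each $q\in\M$ has a
polar decomposition $dq=q'\,d|q|$, that is,
\[
\langle q,w\rangle=\int_{\bar I_c}(q'(t),w(t))\,d|q|(t),\qquad
\|q'(t)\|=1\quad|q|\text{-a.e.};
\]
see \cite[Section 2]{KPV}. Here $q'(t)\in L^2(\omega)$ is extended by zero to
$\Omega$. The following is in force throughout.

\begin{assumption}\label{ass}
The sets $\Omega,\omega,I_c$ are as in the introduction; in particular
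$\partial\Omega$ and $\partial\omega$ lie in finitely many hyperplanes. The data
satisfy $f\in L^2(I;H^1(\Omega))$, $u_d\in L^2(I;L^2(\Omega))$ and
$u_0,u_T\in H^1_0(\Omega)$.
\end{assumption}

Let $E(t)=e^{t\Delta}$ be the Dirichlet heat semigroup. Each $E(t)$ is a
self-adjoint contraction on $L^2(\Omega)$, with range in $H^1_0(\Omega)$ if
$t>0$. For $(g,v)\in X$ the function
\begin{equation}\label{back}
z(t)=E(T-t)v+\int_t^TE(s-t)g(s)\,ds
\end{equation}
lies in $C(\bar I;L^2(\Omega))$ and solves $-\partial_tz-\Delta z=g$, $z(T)=v$.
If $v\in H^1_0(\Omega)$, then $z$ belongs to
\[
W:=H^1(I;L^2(\Omega))\cap L^2(I;H^2(\Omega)\cap H^1_0(\Omega))
\subset C(\bar I;H^1_0(\Omega)),
\]
and
\begin{equation}\label{reg}
\|\partial_tz\|_I+\|z\|_{L^2(I;H^2(\Omega))}+\|\nabla z\|_\infty
\le C(\|g\|_I+\|\nabla v\|).
\end{equation}
For $w\in W$ the function $\|\nabla w\|^2$ is absolutely continuous, with
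derivative $-2(\partial_tw,\Delta w)$. These textbook facts follow from
eigenfunction expansion and $H^2$-regularity on convex domains; see
\cite[Sections 5.9 and 7.1]{Evans} and \cite[Chapter 3]{Grisvard}.

\subsection{The state equation}
For $q\in\M$ put
\begin{equation}\label{duhamel}
u(q)(t):=E(t)u_0+\int_0^tE(t-s)f(s)\,ds
+\int_{\bar I_c\cap[0,t]}E(t-s)q'(s)\,d|q|(s).
\end{equation}
This $L^2(\Omega)$-valued function is bounded, and it is continuous on $[b,T]$.
By Fubini's theorem and \eqref{back},
\begin{equation}\label{transp}
(u(q),g)_I+(u(q)(T),v)=\ell_q(z):=(u_0,z(0))+(f,z)_I+\langle q,z\rangle
\qquad\forall (g,v)\in X.
\end{equation}
The case $v=0$ says that $u(q)$ is the very weak solution of \eqref{state}, as
defined in \cite{GL}.

\begin{lemma}\label{lem:state}
Let $p,q\in\M$ and $w=u(p)-u(q)$. Then $u(q)(T)\in H^1_0(\Omega)$, and
\begin{gather}
(T-b)\|w(T)\|^2\le\|w\|_I^2,\label{decay}\\
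\langle p-q,\psi\rangle=-(w,\partial_t\psi+\Delta\psi)_I
\qquad\forall\psi\in C_c^\infty(\Omega\times I).\label{test}
\end{gather}
\end{lemma}

\begin{proof}
At $t=T$ the sum of the first two terms of \eqref{duhamel} is in
$H^1_0(\Omega)$ by \eqref{reg} with time reversed, and the third term is in the
range of $E(T-b)$. For $b\le t\le T$ we have $w(T)=E(T-t)w(t)$, so
$\|w(T)\|\le\|w(t)\|$, which gives \eqref{decay}. Finally, \eqref{test} follows
from \eqref{transp} with $z=\psi$.
\end{proof}

Since $\bar I_c\subset I$, the restrictions of the functions $\psi$ in
\eqref{test} are dense in $C(\bar I_c;L^2(\omega))$.

\section{The optimal control problem}\label{sec:ocp}
\subsection{Existence and uniqueness}
Problem \eqref{P} asks for a minimizer of
\[
j(q):=\tfrac12|u(q)-u_d|_\beta^2+\alpha\|q\|_\M .
\]
A minimizing sequence is bounded, so it has a weak-$*$ convergent subsequence.
By \eqref{transp} the corresponding states converge weakly in $X$. By lower
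semicontinuity the limit $\bar q$ is a minimizer. It is unique, because the
affine map $q\mapsto u(q)\in L^2(I;L^2(\Omega))$ is injective by \eqref{test},
which makes $j$ strictly convex. We write $\bar u:=u(\bar q)$.

\subsection{The optimality condition}
Let the adjoint state $\bar\varphi$ be the function \eqref{back} with
\begin{equation}\label{adjdata}
g=\bar u-u_d,\qquad v=\beta(\bar u(T)-u_T).
\end{equation}
Here $v\in H^1_0(\Omega)$ by Lemma \ref{lem:state}, so
$\bar\varphi\in C(\bar I;H_0^1(\Omega))$. Define
\[
G(q):=\alpha\|q\|_\M+\langle q,\bar\varphi\rangle .
\]

\begin{lemma}\label{lem:opt}
We have $G(\bar q)=0$, and for every $q\in\M$,
\begin{gather}
G(q)=(\bar u-u_d,u(q)-\bar u)_\beta+\alpha\|q\|_\M-\alpha\|\bar q\|_\M\ge0,
\label{gap}\\
\int_{\bar I_c}\|\alpha q'+\chi_\omega\bar\varphi\|^2\,d|q|\le2\alpha\,G(q).
\label{angle}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{transp}, the middle expression in \eqref{gap} equals
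$G(q)-G(\bar q)$. Hence, by convexity of the norm,
\[
0\le j(\bar q+s(q-\bar q))-j(\bar q)\le s\,(G(q)-G(\bar q))+O(s^2)
\qquad(s\downarrow0),
\]
so $G(q)\ge G(\bar q)$. The choices $q=0$ and $q=2\bar q$ give $G(\bar q)=0$,
and \eqref{gap} follows. The choice $q=-\chi_\omega\bar\varphi(t)\,\delta_t$
then gives $\|\chi_\omega\bar\varphi(t)\|\le\alpha$ for $t\in\bar I_c$. For
general $q$ we therefore have
$\|\alpha q'+\chi_\omega\bar\varphi\|^2\le2\alpha(\alpha+(q',\bar\varphi))$
$|q|$-a.e., and integration yields \eqref{angle}.
\end{proof}

\section{Finite element approximation}\label{sec:fem}
\subsection{The discrete spaces}
Let $V_h\subset H^1_0(\Omega)$ be the continuous piecewise linear elements on a
shape regular, quasi-uniform family of triangulations. The $L^2$-projection
$\pi_h$ onto $V_h$ satisfies the standard estimates \cite{BX,Thomee}
\begin{equation}\label{proj}
\|w-\pi_hw\|+h\|\nabla\pi_hw\|\le Ch\|\nabla w\|,\qquad
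\|\nabla(w-\pi_hw)\|\le Ch\|w\|_{H^2(\Omega)},
\end{equation}
for $w\in H^1_0(\Omega)$ and $w\in H^2(\Omega)\cap H^1_0(\Omega)$, respectively.

Take any partition $0=t_0<\dots<t_M=T$, and set $I_m=(t_{m-1},t_m)$,
$\tau_m=|I_m|$, $\tau=\max_m\tau_m$, $\sigma=(\tau,h)$ and
\[
\eps:=h+\tau^{1/2}.
\]
No relation between $h$ and $\tau$ is required, and the meshes need not resolve
$\omega$ or $I_c$. Constants $C$ may depend on the fixed data of \eqref{P} and
on the regularity of the family of triangulations, but not on $\sigma$. Note
that $\eps\le C$.

Let $P_\sigma$ consist of the continuous, piecewise affine functions
$\bar I\to V_h$. Let $Y_\sigma\subset X$ consist of the piecewise constant
functions $I\to V_h$, with a separate terminal value in $V_h$. Put
\[
A(y,p):=-(y,\partial_tp)_I+(\nabla y,\nabla p)_I+(y(T),p(T)),
\qquad y\in Y_\sigma,\ p\in P_\sigma .
\]

\subsection{The discrete control problem}
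The approximation $z_\sigma\in P_\sigma$ of \eqref{back} is defined by
$A(y,z_\sigma)=(y,g)_I+(y(T),v)$ for all $y\in Y_\sigma$. Written out, this is
the Crank--Nicolson scheme: $z_\sigma(T)=\pi_hv$ and, for $1\le m\le M$,
\begin{equation}\label{CN}
(z_\sigma(t_{m-1})-z_\sigma(t_m),w)+(\nabla z_\sigma,\nabla w)_{I_m}
=(g,w)_{I_m}\qquad\forall w\in V_h .
\end{equation}
Each step is uniquely solvable. As $\dim Y_\sigma=\dim P_\sigma$, the form $A$
is nondegenerate. So there is a unique discrete state $u_\sigma(q)\in Y_\sigma$
with $A(u_\sigma(q),p)=\ell_q(p)$ for all $p\in P_\sigma$. Taking $p=z_\sigma$
gives
\begin{equation}\label{transph}
(u_\sigma(q),g)_I+(u_\sigma(q)(T),v)=\ell_q(z_\sigma)\qquad\forall(g,v)\in X .
\end{equation}
The discrete problem of \cite{GL} is
\begin{equation}\label{Ph}
\min_{q\in\M}\ j_\sigma(q):=\tfrac12|u_\sigma(q)-u_d|_\beta^2+\alpha\|q\|_\M .
\end{equation}
It has minimizers by the argument used for $j$, with \eqref{transph} in place of
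\eqref{transp}. They need not be unique.

\section{Error estimates}\label{sec:err}
\subsection{Estimates for the adjoint and state equations}
We begin with the only energy estimate for the scheme that we need.

\begin{lemma}\label{lem:energy}
If $g\in L^2(I;L^2(\Omega))$ and $v\in H^1_0(\Omega)$, then
$\|z-z_\sigma\|_\infty\le C\eps\,(\|g\|_I+\|\nabla v\|)$.
\end{lemma}

\begin{proof}
Let $\Pi z$ be the piecewise affine interpolant of $z$ at the nodes $t_m$. For
almost every $t\in I_m$ we have $z-z(t)\in W$, and then for all $s\in\bar I_m$,
\begin{align*}
\|z(s)-z(t)\|^2&\le\tau_m\|\partial_tz\|_{I_m}^2,\\
\|\nabla(z(s)-z(t))\|^2
&=-2\int_t^s(\partial_tz(r),\Delta z(r)-\Delta z(t))\,dr
\le2\|\partial_tz\|_{I_m}
\bigl(\|\Delta z\|_{I_m}+\tau_m^{1/2}\|\Delta z(t)\|\bigr).
\end{align*}
The same bounds hold for $(\Pi z-z)(t)$, which is a convex combination of two
such differences. Taking the supremum of the first and the integral of the
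second, we obtain
\[
\|z-\Pi z\|_\infty^2\le\tau\|\partial_tz\|_I^2,\qquad
\|\nabla(z-\Pi z)\|_I^2\le4\tau\|\partial_tz\|_I\|\Delta z\|_I .
\]
By \eqref{proj} and \eqref{reg}, the function
$\eta:=z-\pi_h\Pi z=(z-\pi_hz)+\pi_h(z-\Pi z)$ thus satisfies
\begin{equation}\label{eta}
\|\eta\|_\infty+\|\nabla\eta\|_I\le C\eps\,(\|g\|_I+\|\nabla v\|).
\end{equation}

Let $\xi:=\pi_h\Pi z-z_\sigma\in P_\sigma$ and $\xi_m:=\xi(t_m)$, so that
$\xi_M=0$. The exact solution also satisfies \eqref{CN}, and each $\eta(t_m)$ is
orthogonal to $V_h$. Hence
\[
(\xi_{m-1}-\xi_m,w)+(\nabla\xi,\nabla w)_{I_m}=-(\nabla\eta,\nabla w)_{I_m}
\qquad\forall w\in V_h .
\]
Choose $w=\frac12(\xi_{m-1}+\xi_m)$, the mean of $\xi$ over $I_m$. Then
\[
\tfrac12\|\xi_{m-1}\|^2-\tfrac12\|\xi_m\|^2
=-\|\nabla w\|_{I_m}^2-(\nabla\eta,\nabla w)_{I_m}
\le\tfrac14\|\nabla\eta\|^2_{I_m}.
\]
Summing backwards from $m=M$ gives
$\|\xi\|_\infty=\max_m\|\xi_m\|\le\|\nabla\eta\|_I$. Since
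$z-z_\sigma=\eta+\xi$, the claim follows from \eqref{eta}.
\end{proof}

For $g=0$ and $v\in L^2(\Omega)$, write $D(t)v:=z(t)-z_\sigma(t)$. Half of the
order survives when $v$ has a jump or does not vanish on the boundary.

\begin{lemma}\label{lem:cut}
For $t\in\bar I$, the operator $D(t)$ is self-adjoint on $L^2(\Omega)$ and has
norm at most $2$. For $B\in\{\omega,\Omega\}$, uniformly in $t$,
\begin{equation}\label{half}
\|D(t)(\chi_Bv)\|\le C\eps^{1/2}\|v\|_{H^1(\Omega)}
\qquad\forall v\in H^1(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
Take an $L^2$-orthonormal basis of $V_h$ consisting of eigenfunctions of the
discrete Laplacian. For $g=0$, a step of \eqref{CN} multiplies the eigenfunction
with eigenvalue $\lambda>0$ by $(2-\tau_m\lambda)/(2+\tau_m\lambda)\in(-1,1)$.
So the map $v\mapsto z_\sigma(t)$ is diagonal in this basis, with entries in
$[-1,1]$, and it vanishes on $V_h^\perp$. Like $E(T-t)$, it is therefore a
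self-adjoint contraction. This proves the first assertion.

The layer $\Sigma:=\{x\in\Omega:\operatorname{dist}(x,\partial B)\le\eps\}$ is
covered by a fixed number of slabs of width $2\eps$. Extend $v$ boundedly to
$H^1(\R^d)$ and apply the inequality $\sup|\phi|^2\le\|\phi\|_{H^1(\R)}^2$ on
the lines normal to each slab. This gives
$\|v\|_{L^2(\Sigma)}\le C\eps^{1/2}\|v\|_{H^1(\Omega)}$. Now let
\[
\theta(x):=\min\{1,\ \eps^{-1}\operatorname{dist}(x,\R^d\setminus B)\}.
\]
Then $\theta v\in H^1_0(\Omega)$, and both $|\chi_B-\theta|$ and
$\eps|\nabla\theta|$ are at most $\chi_\Sigma$ a.e.\ in $\Omega$. By Lemma
\ref{lem:energy},
\[
\|D(t)(\chi_Bv)\|\le2\|(\chi_B-\theta)v\|+C\eps\|\nabla(\theta v)\|
\le C\bigl(\|v\|_{L^2(\Sigma)}+\eps\|\nabla v\|\bigr),
\]
and \eqref{half} follows.
\end{proof}

Transposing these two lemmas gives the estimates for the state equation.

\begin{proposition}\label{prop}
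For each $R\ge0$ there is a constant $C_R$, independent of $\sigma$, such that
for $\|q\|_\M\le R$ the error $e(q):=u(q)-u_\sigma(q)$ satisfies
\begin{align}
\|e(q)\|_I+|(\bar u-u_d,e(q))_\beta|&\le C_R\,\eps,\label{e1}\\
\|e(q)(T)\|^2&\le C_R\,(\eps+G(q)).\label{e2}
\end{align}
\end{proposition}

\begin{proof}
Write $e=e(q)$. Subtracting \eqref{transph} from \eqref{transp} gives
\[
(e,g)_I+(e(T),v)=\ell_q(z-z_\sigma),\qquad
|\ell_q(z-z_\sigma)|\le(C+R)\|z-z_\sigma\|_\infty .
\]
Apply Lemma \ref{lem:energy} once with $(g,v)=(e,0)$ and once with the data
\eqref{adjdata}. This proves \eqref{e1}.

Next take $g=0$ and let $v$ range over the unit ball of $L^2(\Omega)$. As $D(t)$
is self-adjoint,
\[
\|e(T)\|\le\|D(0)u_0\|+\int_I\|D(t)f(t)\|\,dt
+\int_{\bar I_c}\|D(t)q'(t)\|\,d|q|(t).
\]
The first two terms are at most $C\eps^{1/2}$ by \eqref{half} with $B=\Omega$.
For the third, Lemma \ref{lem:cut} with $B=\omega$ gives
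\[
\alpha\|D(t)q'(t)\|\le2\|\alpha q'(t)+\chi_\omega\bar\varphi(t)\|
+C\eps^{1/2}\|\bar\varphi\|_{C(\bar I;H^1(\Omega))}.
\]
By \eqref{angle} and the Cauchy--Schwarz inequality, the integral of the
right-hand side with respect to $|q|$ is at most
$2(2\alpha R\,G(q))^{1/2}+CR\,\eps^{1/2}$. This proves \eqref{e2}.
\end{proof}

\subsection{Estimates for the optimal control problem}

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, let $\alpha>0$ and $\beta\ge0$, and let the
meshes be as in Section \ref{sec:fem}. Let $q_\sigma$ be any minimizer of
\eqref{Ph} and put $\bar u_\sigma:=u_\sigma(q_\sigma)$. Then, with $C$
independent of $\sigma$ and of the choice of $q_\sigma$,
\begin{align}
|j(\bar q)-j_\sigma(q_\sigma)|&\le C(h+\tau^{1/2}),\label{m1}\\
\|\bar u-\bar u_\sigma\|^2_{L^2(I;L^2(\Omega))}
+\|(\bar u-\bar u_\sigma)(T)\|^2_{L^2(\Omega)}&\le C(h+\tau^{1/2}),\label{m2}\\
\bigl|\|\bar q\|_\M-\|q_\sigma\|_\M\bigr|&\le C(h^{1/2}+\tau^{1/4}).\label{m3}
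\end{align}
Moreover, $q_\sigma\overset{*}{\rightharpoonup}\bar q$ in
$\M(\bar I_c;L^2(\omega))$ as $h+\tau\to0$.
\end{theorem}

\begin{proof}
Expand the square in $j_\sigma(q)$ about $\bar u$. In the linear term insert
$u_\sigma(q)=u(q)-e(q)$ and use \eqref{gap}. For every $q\in\M$ this gives
\begin{equation}\label{key}
j_\sigma(q)-j(\bar q)
=\tfrac12|u_\sigma(q)-\bar u|_\beta^2+G(q)-(\bar u-u_d,e(q))_\beta .
\end{equation}
For $q=\bar q$ we have $G(\bar q)=0$ and $u_\sigma(\bar q)-\bar u=-e(\bar q)$,
so the right-hand side is at most $C\eps$ by Proposition \ref{prop}. Hence
\[
\alpha\|q_\sigma\|_\M\le j_\sigma(q_\sigma)\le j_\sigma(\bar q)
\le j(\bar q)+C\eps .
\]
In particular, Proposition \ref{prop} applies to $q_\sigma$ with $R$ independent
of $\sigma$. Now \eqref{key} with $q=q_\sigma$, together with \eqref{e1}, yields
\begin{equation}\label{sandwich}
\tfrac12|\bar u_\sigma-\bar u|_\beta^2+G(q_\sigma)-C\eps
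\le j_\sigma(q_\sigma)-j(\bar q)\le C\eps .
\end{equation}
Since $G\ge0$, this proves \eqref{m1} and
$|\bar u_\sigma-\bar u|_\beta^2+G(q_\sigma)\le C\eps$. For $\beta>0$ the latter
contains \eqref{m2}. It also shows that the tracking terms of $j(\bar q)$ and
$j_\sigma(q_\sigma)$ differ by at most $C\eps^{1/2}$, so \eqref{m3} follows from
\eqref{m1}.

Finally, let $w:=u(q_\sigma)-\bar u=e(q_\sigma)+\bar u_\sigma-\bar u$. By
\eqref{e1} and \eqref{sandwich} we have $\|w\|_I^2\le C\eps$. Thus \eqref{test}
gives $\langle q_\sigma-\bar q,\psi\rangle\to0$ for a dense set of $\psi$. As
the $q_\sigma$ are bounded, this is weak-$*$ convergence. Also, by \eqref{decay}
and \eqref{e2},
\[
\|(\bar u_\sigma-\bar u)(T)\|^2\le2\|w(T)\|^2+2\|e(q_\sigma)(T)\|^2
\le C(\eps+G(q_\sigma))\le C\eps ,
\]
which proves \eqref{m2} for $\beta=0$ as well.
\end{proof}

\begin{remark}\label{jump}
In \cite[Theorem 5.5]{GL} a terminal error of order $\eps$ is stated for fixed
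controls in $\M(\bar I_c;H^1(\omega))$. We neither use nor reprove that
intermediate estimate. Its proof in the arXiv version relies on an
$H^1(\Omega)$-bound for the time-semidiscrete terminal state $u_\tau(T)$
\cite[Lemma 5.2]{GL}, which fails in general because extension by zero does not
preserve $H^1$. Indeed, let $\emptyset\ne\bar\omega\subset\Omega$, $f=0$,
$u_0=0$ and $q=\chi_\omega\delta_{t_k}$ with $t_k\in\bar I_c$. Then
\[
u_\tau(T)=\prod_{m>k}\bigl(4(2-\tau_m\Delta)^{-1}-1\bigr)\chi_\omega
\in(-1)^{M-k}\chi_\omega+H^2(\Omega),
\]
so $u_\tau(T)\notin H^1(\Omega)$. Theorem \ref{main} shows that the final
results of \cite{GL} are not affected.
\end{remark}

\end{document}
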